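# Two Hidden Units Decide Whether Fairness Transfers across Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

*If every model that is fair in one domain is also fair in another, what must the two domains have in common?* Existing theory gives conditions that suffice for fairness to transfer. We look for necessary conditions, and find that for equal opportunity they depend sharply on the width of the network.

With two hidden units, exact transfer forces the difference between the two groups' distributions in the target to be a constant multiple of that in the source. Fairness then transfers for every classifier. This is false for linear classifiers. It is also unstable at width two: all such networks can transfer almost perfectly between two independent attributes. At width three the converse becomes stable, with an absolute constant in every dimension. We also bound the best possible transfer guarantee from both sides for general hypothesis spaces, including under equalized odds.

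## 1 Introduction

A model is often debiased on one dataset, or for one sensitive attribute, and then relied upon elsewhere. Schumann et al. [16] treat this as domain adaptation. Writing $\Delta_S$ and $\Delta_T$ for the distance from fairness in the source and target, they seek the remainder $\epsilon$ in

$$\Delta_T(g)\le \Delta_S(g)+\epsilon\qquad\text{for all }g\in\mathcal H. \tag{1}$$

They bound it using the divergence between each source subpopulation and its target counterpart. They also observe that an income model debiased for gender becomes fairer for race, with no attempt to align the domains.

We ask the converse question: what does a guarantee like (1) force on the domains? There is one evident way for fairness to transfer between distant domains. If the signed difference between the two groups is the same in both, up to a scalar, then every classifier's gap is simply rescaled. We call such domains *proportional*. Whether there is any other way matters in two common situations.

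**Proxy attributes:** One attribute is used in place of another. How must they be related for this to be safe whichever model is trained?

**Small models as evidence:** Transfer is checked on a simple class and then assumed for a larger one. How simple can the class be?

Our contributions are the following.

1. **An exact converse:** If every source-fair network with two hidden units is target-fair, the domains are proportional. We need only two continuous features, and no smoothness or tail conditions.
2. **A stable converse:** If networks with three hidden units satisfy (1), the domains are proportional to within $6\epsilon$ on all linear classifiers.
3. **Sharpness:** Neither width can be reduced, in any dimension $n\ge2$.

| Hidden units | Exact transfer forces proportionality | Approximate transfer forces approximate proportionality |
|---|---|---|
| 1 | No (Theorem 3) | No (Theorem 3) |
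| 2 | Yes (Theorem 1) | No (Theorem 4) |
| 3 or more | Yes | Yes (Theorem 2) |

## 2 Related Work

**Domain Adaptation.** The bounds of [16] build on the divergences of Ben-David et al. [3]. Ben-David et al. [4] use counterexamples to show that the assumptions behind such bounds cannot simply be dropped. Our converses instead constrain every pair of domains.

**Fairness in Machine Learning.** We use the metrics of Hardt et al. [8]. The sufficiency of proportionality is familiar. Lamy et al. [12] use the fact that attribute noise rescales fairness gaps, and Diana et al. [7] learn proxies that reproduce the gaps of a given class. Lechner et al. [13] show that no nontrivial representation is fair for all data distributions.

**Domain Adaptation & Fairness.** Since [16], transfer has been established under causal assumptions [15, 17], bounded shifts [5], consistency under transformations [1], and group-conditional label shift [2]. These are sufficient conditions. The converses we know of concern convex classes, where they follow from duality, and the class of all measurable classifiers. The latter reduces to the convex case by Lyapunov's convexity theorem, as in the aggregation of probabilities [14]. We know of no earlier converse for networks of bounded width.

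**Determining Measures.** The Cramér–Wold theorem [6] recovers a measure from its values on halfspaces, and Zaitsev [20] showed that the recovery is unstable. Theorem 1 recovers a measure, up to scale, from knowing only which wedges have measure zero. The last step of its proof uses the kernel of spatial quantiles [11] and a known unique continuation argument [10]. Theorem 2 uses the doubling argument of Hyers [9].

## 3 Problem Formulation

Features lie in $\mathbb R^n$, with $n\ge2$. As in [16], $\mathcal D_{S_\alpha^l}$ and $\mathcal D_{T_\alpha^l}$ are the source and target feature distributions for attribute value $\alpha$ and label $l$. We assume throughout that under each of them, $(z_1,z_2)$ has a density conditionally on the other features. The other features may be categorical.

The *gap measures* are

$$\mu^l=\mathcal D_{S_0^l}-\mathcal D_{S_1^l},\qquad \nu^l=\mathcal D_{T_0^l}-\mathcal D_{T_1^l}.$$

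Each has total mass zero. We identify a binary classifier with the set it labels positive, so complementing it negates its gaps. Write $\mu=\mu^0$ and $\nu=\nu^0$. The equal opportunity distances of [16] are $|\mu(g)|$ and $|\nu(g)|$. We call $g$ *source-fair* if $\mu(g)=0$.

All hypothesis spaces below contain the constants and are closed under complement. We measure transfer by

$$\epsilon(\mathcal H)=\sup_{g\in\mathcal H}\big(|\nu(g)|-|\mu(g)|\big),\qquad \epsilon_0(\mathcal H)=\sup_{g\in\mathcal H,\ \mu(g)=0}|\nu(g)|.$$

The first is the best remainder in (1). The second is no larger, as it concerns only source-fair models. We measure distance from proportionality by

$$\rho(\mathcal H)=\inf_{|c|\le1}\sup_{g\in\mathcal H}|\nu(g)-c\mu(g)|,\qquad \rho_0(\mathcal H)=\inf_{c\in\mathbb R}\sup_{g\in\mathcal H}|\nu(g)-c\mu(g)|.$$

Clearly $\epsilon\le\rho$ and $\epsilon_0\le\rho_0$. Taking $c=1$ bounds $\rho$ by the population divergence terms of [16]. Our question is when these inequalities can be reversed.

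Let $\mathcal N_k$ be the networks with $k$ hidden threshold units,

$$g(z)=\mathbf 1\Big[\sum_{i=1}^k v_ih_i(z)>v_0\Big],$$

where each $h_i$ is a halfspace. Thus $\mathcal N_1$ consists of the linear classifiers, and $\mathcal N_2$ of the intersections and unions of two halfspaces. Let $\mathcal B_k\supseteq\mathcal N_k$ consist of all Boolean functions of $k$ halfspaces. In particular, $\mathcal B_2$ contains the symmetric difference space $\mathcal N_1\Delta\mathcal N_1$.

## 4 Converse Bounds on Fairness Transfer

Our main result is that two hidden units already detect every failure of exact transfer. All proofs are in Appendix A.

**Theorem 1.** *If $\epsilon_0(\mathcal N_2)=0$, then $\nu=c\mu$ for some $c\in\mathbb R$. Consequently every measurable classifier that is fair in the source is fair in the target.*

The hypothesis concerns only a finite-dimensional, non-convex family of sets, so duality does not apply. Instead, the proof slides the corner of a source-fair wedge while turning one edge to keep it fair. This gives a differential equation along almost every line, which ties the two densities together.

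One more unit makes the converse quantitative.

**Theorem 2.** *For every pair of domains,*

$$\rho_0(\mathcal N_1)\le 6\,\epsilon_0(\mathcal N_3)\qquad\text{and}\qquad \rho(\mathcal N_1)\le 6\,\epsilon(\mathcal N_3).$$

So if no scalar fits the gaps of linear classifiers to within $6\eta$, some three-unit network is exactly fair in the source and has target gap above $\eta$. The constant depends on neither the dimension nor the distributions.

Both widths are the smallest possible. For linear classifiers, the converse fails at every well-behaved source.

**Theorem 3.** *Let $n\ge2$.*

*(a) Suppose $\mu\ne0$ has a density bounded in absolute value by a multiple of $(1+|z|)^{-n-1}$. Then there is a target with $\epsilon(\mathcal N_1)=0$ whose gap measure is not a multiple of $\mu$.*

*(b) For every $\eta>0$ there are Gaussian domains with $\epsilon(\mathcal N_1)=0$ and $\rho_0(\mathcal N_1)\ge\frac12-\eta$.*

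**Theorem 4.** *For every $n\ge2$ and $\eta>0$, there is a population of negative examples with a density on $\mathbb R^n$, carrying independent source and target attributes, such that*

$$\epsilon(\mathcal B_2)\le\eta,\qquad \rho_0(\mathcal N_1)\ge\tfrac13,\qquad \epsilon_0(\mathcal N_3)=1.$$

Thus perfect transfer at width two implies perfect transfer at every width, while nearly perfect transfer at width two gives no guarantee at width three.

Finally, we treat general hypothesis spaces and equalized odds. Put $\boldsymbol\mu=(\mu^0,\mu^1)$ and $\boldsymbol\nu=(\nu^0,\nu^1)$. The equalized odds distances of [16] are $\|\boldsymbol\mu(g)\|_1$ and $\|\boldsymbol\nu(g)\|_1$. Let $\epsilon_{EO}(\mathcal H)$ be the best remainder in (1) for these distances, and let

$$\rho_{EO}(\mathcal H)=\inf_C\ \sup_{g\in\mathcal H}\|\boldsymbol\nu(g)-C\boldsymbol\mu(g)\|_1,$$

where $C$ ranges over $2\times2$ matrices whose columns have $\ell_1$ norm at most one. A member of $\mathcal H^+$ cuts the feature $z_1$ at no more than 12 thresholds and applies, on each piece, one of three members of $\mathcal H$.

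**Theorem 5.** *For every hypothesis space $\mathcal H$,*

$$\epsilon(\mathcal H)\le\rho(\mathcal H)\le\epsilon(\mathcal H^+),\qquad \epsilon_{EO}(\mathcal H)\le\rho_{EO}(\mathcal H)\le\epsilon_{EO}(\mathcal H^+).$$

Up to this enlargement of the class, the best remainder in (1) is therefore the distance from a linear relation between the gaps. Unlike Theorems 1 and 2, this result follows from duality and a classical splitting theorem.

## 5 Implications for Modeling

**Transfer between attributes.** Suppose the domains share a population and differ only in the attribute, as with gender and race. Let $\pi_S(z)=\Pr(A_S=1\mid z,Y=0)$, with mean $p_S\in(0,1)$, and define $\pi_T$ likewise. Relative to the population of negative examples, $\mu$ has density $(p_S-\pi_S)/(p_S(1-p_S))$, and similarly for $\nu$.

By Theorem 1, exact fairness transfers for all two-unit networks if and only if $\pi_T$ is almost surely an affine function of $\pi_S$. If both attributes are among the features, they must be equal or opposite on the negative examples. Any transfer observed outside these cases belongs to the particular models trained, or is only approximate.

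**Other activations.** The set $\{\mathrm{ReLU}(\ell_1)+\mathrm{ReLU}(\ell_2)>0\}$ is a union of two halfspaces, so Theorem 1 holds for ReLU networks of width two. A threshold unit is a pointwise limit of differences of two ReLUs, so the second bound of Theorem 2 holds for ReLU networks of width six.

**What to align.** The adversarial transfer heads of [16] match each source group to a target group. Theorem 5 identifies a weaker goal, which is to match the gap measures up to a contraction. That goal is sufficient for (1) on $\mathcal H$ and necessary for (1) on $\mathcal H^+$.

## 6 Synthetic Examples

**Gaussians.** Take source groups $N(Re_1,I)$ and $N(-Re_1,I)$, and target groups $N(Re_1,I)$ and $N(0,I)$. Every linear classifier is at least as fair in the target as in the source. This is the example behind Theorem 3(b).

At width two nothing of the kind is possible, because distinct Gaussians are linearly independent. By Theorem 1, exact transfer to two distinct Gaussian groups from a Gaussian source requires the same pair of Gaussians in both domains.

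**Independent attributes.** Draw independently a uniform sign $\xi$, a uniform $t\in[0,1]$, and $V\sim N(0,I_{n-1})$. Let $w(t)=1$ for $t<\frac12$ and $w(t)=-1$ otherwise. Set

$$Z=(\xi e^{-Rt},V),\qquad A_S=\mathbf 1[\xi=-1],\qquad A_T=\mathbf 1[\xi w(t)=-1]. \tag{2}$$

For large $R$ this is the example behind Theorem 4. Since $|z_1|$ is spread over many orders of magnitude, a hyperplane separates the source groups at all scales above some cutoff and at almost none below it. Two hyperplanes then cannot favor one group at one scale and the other group at another.

**Equalized odds.** Theorem 1 does not extend as stated to two constraints. Let $\varphi$ be the standard Gaussian density in the plane, and give $\mu^0,\mu^1$ the densities $\partial_1\varphi,\partial_2\varphi$. By the divergence theorem, the gap vector of an intersection of two halfplanes is a positive combination of the outward normals of its edges. It vanishes only for trivial sets and for strips symmetric about the origin. Every target with odd gap densities is therefore fair on all source-fair members of $\mathcal N_2$.

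## 7 Conclusion

For equal opportunity, proportional gaps are the only reason that exact fairness can transfer across a whole class of networks of width two or more. Width three is the least at which a distribution-free approximate version holds. For equalized odds, Theorem 5 gives a stable converse from $\mathcal B_{15}$, but we have not determined the least widths. We have not optimized the constant in Theorem 2.

## References

[1] B. An, Z. Che, M. Ding, and F. Huang. Transferring fairness under distribution shifts via fair consistency regularization. *NeurIPS*, 2022.

[2] A. Asiaee and K. Aryan. Fairness under group-conditional prior probability shift: Invariance, drift, and target-aware post-processing. arXiv:2602.05144, 2026.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

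[4] S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010.

[5] Y. Chen, R. Raab, J. Wang, and Y. Liu. Fairness transferability subject to bounded distribution shift. *NeurIPS*, 2022.

[6] H. Cramér and H. Wold. Some theorems on distribution functions. *J. London Math. Soc.*, 1936.

[7] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth, and S. Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. *FAccT*, 2022.

[8] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[9] D. H. Hyers. On the stability of the linear functional equation. *PNAS*, 1941.

[10] J. Ilmavirta and K. Mönkkönen. Unique continuation of the normal operator of the X-ray transform and applications in geophysics. *Inverse Problems*, 2020.

[11] V. Koltchinskii. M-estimation, convexity and quantiles. *Annals of Statistics*, 1997.

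[12] A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. Noise-tolerant fair classification. *NeurIPS*, 2019.

[13] T. Lechner, S. Ben-David, S. Agarwal, and N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

[14] P. Mongin. Consistent Bayesian aggregation. *J. Economic Theory*, 1995.

[15] J. Schrouff et al. Diagnosing failures of fairness transfer across distribution shift in real-world medical settings. *NeurIPS*, 2022.

[16] C. Schumann, X. Wang, A. Beutel, J. Chen, H. Qian, and E. H. Chi. Transfer of machine learning fairness across domains. arXiv:1906.09688, 2019.

[17] H. Singh, R. Singh, V. Mhasawade, and R. Chunara. Fairness violations and mitigation under covariate shift. *FAccT*, 2021.

[18] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[19] W. Stromquist and D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 1985.

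[20] A. Yu. Zaitsev. Nonstability of the inversion of the Radon transform. *J. Math. Sciences*, 1998.

## A Proofs

### A.1 Two hidden units

We first work in the plane. Let $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=e_{\theta+\pi/2}$. For $0<\theta_2-\theta_1<2\pi$, define the sector

$$W(p,\theta_1,\theta_2)=\{p+re_\theta:\ r>0,\ \theta_1<\theta<\theta_2\}.$$

Up to a null set, every sector belongs to $\mathcal N_2$. We use two standard facts about a locally absolutely continuous function of one variable. It maps null sets to null sets, and its derivative vanishes almost everywhere on the preimage of a null set.

**Lemma 1.** *Let $\mu,\nu$ be signed measures on $\mathbb R^2$ of total mass zero, with integrable densities $f_\mu,f_\nu$. Suppose $\nu(W)=0$ for every sector with $\mu(W)=0$. Then for almost every $p$, and every sector $W$ with apex $p$,*

$$f_\mu(p)\,\nu(W)=f_\nu(p)\,\mu(W). \tag{3}$$

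*Proof.* For $\sigma\in\{\mu,\nu\}$ define, for almost every $(p,\theta)$,

$$a_\sigma(p,\theta)=\int_0^\infty r f_\sigma(p+re_\theta)\,dr,\qquad b_\sigma(p,\theta)=\int_0^\infty f_\sigma(p+re_\theta)\,dr.$$

Polar coordinates give, for every $p$,

$$\sigma(W(p,\theta_1,\theta_2))=\int_{\theta_1}^{\theta_2}a_\sigma(p,\theta)\,d\theta. \tag{4}$$

If $v$ is parallel to neither edge of $W=W(p,\theta_1,\theta_2)$, then

$$\sigma(W+tv)-\sigma(W)=\int_0^t v\cdot\big[b_\sigma(p+sv,\theta_2)e_{\theta_2}^\perp-b_\sigma(p+sv,\theta_1)e_{\theta_1}^\perp\big]\,ds. \tag{5}$$

For smooth compactly supported densities, (5) is the divergence theorem. It extends to $L^1$ by continuity, because each term on the right is, up to sign, the integral of $f_\sigma$ over a half-strip.

Call $(p,\theta)$ *regular* if $e_\theta$ is not parallel to an axis and the following hold for both measures $\sigma$ and both coordinate vectors $v$:

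- $0$ is a Lebesgue point of $s\mapsto b_\sigma(p+sv,\theta)$;
- $(0,\theta)$ is a Lebesgue point of $(s,\theta')\mapsto a_\sigma(p+sv,\theta')$.

These functions are locally integrable, by the half-strip and polar formulas applied to $|f_\sigma|$. Lebesgue's differentiation theorem and Fubini's theorem show that almost every pair is regular.

*Step 1: completing a ray to a fair sector.* Fix $p$ such that almost every angle is regular. The function $\Phi(\theta)=\int_0^\theta a_\mu(p,\theta')\,d\theta'$ is locally absolutely continuous. It is $2\pi$-periodic because $\mu$ has mass zero. Almost every $\theta_2$ with $a_\mu(p,\theta_2)\neq0$ has three properties:

1. $\Phi'(\theta_2)=a_\mu(p,\theta_2)$.
2. Every angle at which $\Phi$ equals $\Phi(\theta_2)$ is regular.
3. If $\Phi(\theta_2-\pi)=\Phi(\theta_2)$, then $\Phi'(\theta_2-\pi)=\Phi'(\theta_2)$.

For the second, the irregular angles have a null image, on whose preimage $\Phi'=0$ almost everywhere. For the third, consider the zero set of $\Phi(\cdot)-\Phi(\cdot-\pi)$.

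Fix such a $\theta_2$. The function $\Phi$ crosses the level $\Phi(\theta_2)$ in the same direction at $\theta_2-2\pi$ and at $\theta_2$. So it also attains that level at some $\theta_1$ strictly between them. If $\theta_1=\theta_2-\pi$, property 3 lets us repeat the argument on $(\theta_2-\pi,\theta_2)$.

We may therefore assume that $e_{\theta_1}^\perp$ and $e_{\theta_2}^\perp$ are linearly independent. Both angles are regular. The sector $W(p,\theta_1,\theta_2)$ has mass zero under $\mu$, and hence under $\nu$.

*Step 2: moving the apex.* Fix a coordinate vector $v$, and abbreviate

$$a_\sigma=a_\sigma(p,\theta_2),\qquad D_\sigma=v\cdot\big[b_\sigma(p,\theta_2)e_{\theta_2}^\perp-b_\sigma(p,\theta_1)e_{\theta_1}^\perp\big].$$

Choose $K>|D_\mu/a_\mu|$. By regularity,

$$\int_\delta^{2\delta}\int_{|\tau|\le2K\delta}\ \sum_\sigma|a_\sigma(p+tv,\theta_2+\tau)-a_\sigma|\,d\tau\,dt=o(\delta^2).$$

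Hence there is a sequence $t\downarrow0$ along which the inner integral, restricted to $|\tau|\le Kt$, is $o(t)$. Along this sequence, (4), (5) and regularity give

$$\sigma\big(W(p+tv,\theta_1,\theta_2+\tau)\big)=tD_\sigma+\tau a_\sigma+o(t),$$

uniformly in $|\tau|\le Kt$.

For $\sigma=\mu$ the left side is continuous in $\tau$, and for small $t$ it has opposite signs at $\tau=\pm Kt$. So it vanishes at some $\tau=-tD_\mu/a_\mu+o(t)$. By hypothesis it vanishes there for $\nu$ too. Dividing by $t$ and taking the limit gives $a_\mu D_\nu=a_\nu D_\mu$.

This holds for both coordinate vectors, so

$$\big[a_\mu b_\nu(p,\theta_2)-a_\nu b_\mu(p,\theta_2)\big]e_{\theta_2}^\perp=\big[a_\mu b_\nu(p,\theta_1)-a_\nu b_\mu(p,\theta_1)\big]e_{\theta_1}^\perp.$$

The two normals are independent, so both brackets vanish. We have shown that

$$a_\mu(p,\theta)b_\nu(p,\theta)=a_\nu(p,\theta)b_\mu(p,\theta)\quad\text{almost everywhere on }\{a_\mu\ne0\}. \tag{6}$$

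*Step 3: differentiating along a line.* On almost every directed line $p(s)=p_0+se_\theta$, the function

$$A_\sigma(s)=a_\sigma(p(s),\theta)=\int_s^\infty(r-s)f_\sigma(p(r))\,dr$$

is given by an absolutely convergent integral for every $s$. Its derivative $A_\sigma'(s)=-b_\sigma(p(s),\theta)$ is locally absolutely continuous, and $A_\sigma''(s)=f_\sigma(p(s))$ almost everywhere.

By (6), the Wronskian $A_\mu A_\nu'-A_\nu A_\mu'$ vanishes almost everywhere on $\{A_\mu\ne0\}$. It also vanishes almost everywhere on $\{A_\mu=0\}$, since $A_\mu'$ does. By continuity it is identically zero. Differentiating it gives

$$f_\nu(p)\,a_\mu(p,\theta)=f_\mu(p)\,a_\nu(p,\theta)$$

for almost every $(p,\theta)$. Integrating over $\theta$ proves (3). ∎

**Lemma 2.** *Under the hypotheses of Lemma 1, if the first marginal of $\mu$ is nonzero, then $\nu=c\mu$ for some $c$.*

*Proof.* Let $F(s)=\mu(z_1<s)$ and $G(s)=\nu(z_1<s)$. The halfplane $\{z_1<p_1\}$ is a sector with apex $p$, so (3) gives

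$$f_\mu(p)G(p_1)=f_\nu(p)F(p_1)\quad\text{for almost every }p.$$

Integrating over $p_2$ gives $F'G=G'F$ almost everywhere. On a connected component $I$ of $\{F\neq0\}$, the ratio $G/F$ is therefore a constant $c$. It follows that $u=f_\nu-cf_\mu$ vanishes almost everywhere on the open strip $U=I\times\mathbb R$.

The function $F$ tends to zero at the ends of $I$, so it is not constant on $I$. Hence $E=\{p\in U:f_\mu(p)\ne0\}$ has positive area. For almost every $p\in E$, equation (3) says that $u$ integrates to zero over every sector with apex $p$. Identifying $\mathbb R^2$ with $\mathbb C$, we conclude that

$$\Gamma(p)=\int u(z)\frac{z-p}{|z-p|}\,dz$$

vanishes almost everywhere on $E$. Here $dz$ denotes area.

Fix any $p_0\in U$ and put $\zeta=1/(z-p_0)$, which is bounded outside $U$. For small $q$,

$$\Gamma(p_0+q)=\int u(z)\frac{z-p_0}{|z-p_0|}(1-q\zeta)^{1/2}(1-\bar q\bar\zeta)^{-1/2}\,dz.$$

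Both binomial series converge uniformly, so $\Gamma$ is real analytic on $U$. It vanishes on a set of positive area, hence on all of $U$.

No coefficient of either binomial series is zero, so

$$\int u(z)\frac{z-p_0}{|z-p_0|}\,\zeta^j\bar\zeta^k\,dz=0\qquad\text{for all }j,k\ge0.$$

Polynomials in $\zeta,\bar\zeta$ are dense in the continuous functions on a closed disc, and $z\mapsto\zeta$ is injective. Thus $u=0$ almost everywhere. ∎

**Proof of Theorem 1.** If $\mu=0$, then $\nu$ vanishes on all halfspaces, so $\nu=0$ by the Cramér–Wold theorem. Otherwise the Fourier transform $\hat\mu$ is nonzero on an open set. Choose $w$ in this set with $(w_1,w_2)\ne0$.

Let $w'$ be any vector such that $(w_1',w_2')$ and $(w_1,w_2)$ are linearly independent. By our standing assumption, the images of $\mu$ and $\nu$ under $z\mapsto(w\cdot z,w'\cdot z)$ have densities. Sectors pull back to members of $\mathcal N_2$, up to null sets, and the first marginal of the image of $\mu$ is nonzero.

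Lemma 2 gives a real $c$ with $\hat\nu(w)=c\hat\mu(w)$ and $\hat\nu(w')=c\hat\mu(w')$. The first equation shows that $c$ does not depend on $w'$. The admissible $w'$ are dense, so $\hat\nu=c\hat\mu$ by continuity. ∎

### A.2 Three hidden units

**Proof of Theorem 2.** Put $\eta=\epsilon_0(\mathcal N_3)$. Call a halfspace *generic* if its normal $w$ has $(w_1,w_2)\neq0$. Then $w\cdot z$ has no atoms under any of our distributions. Every halfspace is a pointwise limit of generic ones, so it suffices to treat these.

For a generic $h$, let

$$J_h=\{c:|\nu(h)-c\mu(h)|\le6\eta\}.$$

This is a compact interval if $\mu(h)\neq0$, and all of $\mathbb R$ otherwise. Such sets have a common point as soon as every two of them meet.

Fix two generic halfspaces $h$ and $h^*$ with nonzero source gaps. After complementing and swapping them, we may assume that

$$0<m=\mu(h)\le M=\mu(h^*).$$

Write $h^*=\{x<s^*\}$, where $x=w\cdot z$. Put $c=\nu(h^*)/M$ and $\sigma=\nu-c\mu$. Then $\sigma(h^*)=0$, and $|\sigma(g)|\le\eta$ for every source-fair $g\in\mathcal N_3$. We show that $|\sigma(h)|\le6\eta$, which gives $c\in J_h\cap J_{h^*}$.

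*Step 1: halfspaces parallel to $h^*$.* The function $F(s)=\mu(x<s)$ is continuous on $[-\infty,\infty]$, vanishes at both ends, and equals $M$ at $s^*$. For $0\le a<M$, let $u(a)$ be the least point where $F=a$, and set $u(M)=s^*$. Then $u$ is increasing. For $0\le a\le M$, also choose $v(a)\in[s^*,\infty]$ with $F(v(a))=a$. Define

$$L(a)=\sigma(x<u(a)),\qquad U(a)=\sigma(x<v(a)),$$

so that $L(0)=L(M)=0$.

For $a,b\ge0$ with $a+b\le M$, the set

$$\{u(a)<x<u(a+b)\}\cup\{x>v(b)\}$$

has source gap $b-b=0$. It lies in $\mathcal N_3$, being an alternating sum of three thresholds. Therefore

$$|L(a+b)-L(a)-U(b)|\le\eta. \tag{7}$$

Let $K=\sup_a\max(|L(a)|,|U(a)|)$, which is finite. For $a\le M/2$, applying (7) to the pairs $(0,a)$ and $(a,a)$ gives

$$|L(a)-U(a)|\le\eta,\qquad |L(a)+U(a)|\le K+\eta.$$

So $|L(a)|,|U(a)|\le K/2+\eta$. For $a>M/2$, applying (7) to $(a,M-a)$ and $(M-a,a)$ then gives $|L(a)|,|U(a)|\le K/2+2\eta$. Hence $K\le4\eta$.

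*Step 2: the halfspace $h$.* Sets of the form $(h_1\cap h_2)\cup h_3$ lie in $\mathcal N_3$, since they equal $\{h_1+h_2+2h_3>3/2\}$.

Suppose first that $\mu(h\cap\{x<s^*\})\ge m$. Choose $s\le s^*$ with $\mu(h\cap\{x<s\})=m$. The two sets

$$h\cap\{x>s\},\qquad (h\cap\{x<s\})\cup\{x>v(m)\}$$

are source-fair, and their $\sigma$-masses sum to $\sigma(h)-U(m)$.

Otherwise $\mu(h\cap\{x>s^*\})>0$, so the complement $\bar h$ satisfies $\mu(\bar h\cap\{x>s^*\})<-M\le-m$. Choose $s\ge s^*$ with $\mu(\bar h\cap\{x>s\})=-m$. The two sets

$$\bar h\cap\{x<s\},\qquad (\bar h\cap\{x>s\})\cup\{x<u(m)\}$$

are source-fair, and their $\sigma$-masses sum to $L(m)-\sigma(h)$.

In both cases $|\sigma(h)|\le2\eta+K\le6\eta$. This proves the first bound.

For the second, let $c$ be a common point of all the $J_h$, and recall that $\eta\le\epsilon(\mathcal N_3)$. If $|c|\le1$ we are done. If $c>1$, every halfspace with $\mu(h)\ge0$ satisfies

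$$-6\eta\le\nu(h)-c\mu(h)\le\nu(h)-\mu(h)\le\epsilon(\mathcal N_3).$$

Taking complements covers the other halfspaces, so the scalar $1$ works. If $c<-1$, apply the same argument to $-\nu$. ∎

### A.3 Sharpness of the widths

**Lemma 3** (from [18, Chapter III]). *If $\int f=0$ and $|f(z)|\le C(1+|z|)^{-n-1}$, then $f$ belongs to the real Hardy space $H^1(\mathbb R^n)\subset L^1(\mathbb R^n)$. The Riesz transforms, with Fourier multipliers $-i\omega_j/|\omega|$, map $H^1$ to itself.*

**Proof of Theorem 3.** (a) Let $f$ be the density of $\mu$. Applying the first Riesz transform twice and rescaling gives a real integrable function $q$ with

$$\hat q(\omega)=\kappa\,\frac{\omega_1^2}{|\omega|^2}\,\hat f(\omega).$$

Choose $\kappa\in(0,1]$ so that $\|q\|_1\le2$. Since $\int q=0$, the functions $q_\pm+(1-\|q\|_1/2)\varphi$ are probability densities, where $\varphi$ is the standard Gaussian density. Take them as the target groups, so that $\nu$ has density $q$.

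For a unit vector $w$ we have $\hat q(tw)=\kappa w_1^2\hat f(tw)$ for all $t$. Hence $\nu(h)=\kappa w_1^2\mu(h)$ for every halfspace with normal $w$, and $\epsilon(\mathcal N_1)=0$. But $\hat f$ is nonzero on an open set, on which $\omega_1^2/|\omega|^2$ is not constant. So $\nu$ is not a multiple of $\mu$.

(b) Use the Gaussians of Section 6. The mass of a fixed halfspace under $N(ae_1,I)$ is monotone in $a$, so $|\nu(h)|\le|\mu(h)|$. For any $h,h'$ with positive source gaps, eliminating $c$ gives

$$\rho_0(\mathcal N_1)\ge\frac{|\nu(h)\mu(h')-\nu(h')\mu(h)|}{\mu(h)+\mu(h')}. \tag{8}$$

As $R\to\infty$, the pairs $(\mu,\nu)$ for $\{z_1>R/2\}$ and $\{z_1>-R/2\}$ tend to $(1,1)$ and $(1,0)$. The right side of (8) then tends to $1/2$. ∎

**Proof of Theorem 4.** Use the population (2). The attributes are independent because $w(t)$ is a uniform sign independent of $\xi$. For a classifier $g$, set

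$$D_g(t)=\mathbb E_V\big[g(e^{-Rt},V)-g(-e^{-Rt},V)\big].$$

Then $\mu(g)=\int_0^1D_g$ and $\nu(g)=\int_0^1wD_g$.

The halfspaces $\{z_1>0\}$ and $\{z_1>e^{-R/2}\}$ have gap pairs $(1,0)$ and $(\frac12,\frac12)$, so (8) gives $\rho_0(\mathcal N_1)\ge\frac13$. The three-unit network

$$\{-e^{-R/2}<z_1<0\}\cup\{z_1>e^{-R/2}\}$$

has $D_g=w$ and gap pair $(0,1)$. So $\epsilon_0(\mathcal N_3)=1$. It remains to bound $\epsilon(\mathcal B_2)$.

*Step 1: idealizing a halfspace.* Up to complement and null sets, a halfspace is $h=\{az_1>\ell(V)\}$, with $a\ge0$ and $\ell$ affine, not both zero. Let $\|\ell\|^2=\mathbb E\,\ell(V)^2$, and define $\tau\in[-\infty,\infty]$ by $e^{-R\tau}=\|\ell\|/a$. Put

$$\tilde h=\begin{cases}\mathbf 1[\xi=1]&\text{if }t<\tau,\\ \mathbf 1[\ell(V)<0]&\text{if }t\ge\tau.\end{cases}$$

If $\tau$ is infinite, then $h=\tilde h$. Otherwise $X=\ell(V)/\|\ell\|$ is a possibly degenerate Gaussian with $\mathbb EX^2=1$.

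For $t<\tau$, disagreement requires $|X|\ge e^{R(\tau-t)}$, which has probability at most $e^{-R(\tau-t)}$. For $t>\tau$, it requires $|X|\le r$, where $r=e^{-R(t-\tau)}$. This has probability at most $3r$. Indeed, when $r<1/3$, either $X$ has standard deviation at least $1/2$, or its mean is at distance at least $1/2$ from $[-r,r]$. In both cases its law has density at most one on that interval.

Integrating over $t$ gives $\Pr(h\ne\tilde h)\le4/R$.

*Step 2: two idealized halfspaces.* Let $g=B(h_1,h_2)$ for a Boolean function $B$, with $\tau_1\le\tau_2$. Put $\tilde g=B(\tilde h_1,\tilde h_2)$ and $s=\Pr(\ell_1(V)<0)$. Then

$$D_{\tilde g}(t)=\begin{cases}B(1,1)-B(0,0)&\text{if }t<\tau_1,\\ s\,[B(1,1)-B(1,0)]+(1-s)\,[B(0,1)-B(0,0)]&\text{if }\tau_1<t<\tau_2,\\ 0&\text{if }t>\tau_2.\end{cases}$$

If the first value is $1$, both brackets are nonnegative. If it is $-1$, both are nonpositive. If it is $0$, there is at most one nonzero value. So $D_{\tilde g}$ never changes sign, and

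$$|\nu(\tilde g)|\le\int_0^1|D_{\tilde g}|=|\mu(\tilde g)|.$$

Relative to the population, $\mu$ and $\nu$ have densities of absolute value two. Since $\Pr(g\ne\tilde g)\le8/R$, replacing $\tilde g$ by $g$ changes each gap by at most $16/R$. Hence $\epsilon(\mathcal B_2)\le32/R$, and we take $R=32/\eta$. ∎

### A.4 General hypothesis spaces

**Lemma 4** (from Stromquist and Woodall [19]). *Given $k\ge2$ atomless probability measures on a circle and $\lambda\in[0,1]$, some union of at most $k-1$ arcs has mass $\lambda$ under each of them.*

**Proof of Theorem 5.** Equal opportunity is the case $\mu^1=\nu^1=0$, so we treat equalized odds. The first inequality follows from $\|C\boldsymbol\mu(g)\|_1\le\|\boldsymbol\mu(g)\|_1$ and the triangle inequality.

For the second, fix a sign and put $\nu^\pm=\nu^0\pm\nu^1$. Define

$$P(g)=\big(\mu^0(g),\mu^1(g),\nu^\pm(g)\big)\in\mathbb R^2\times\mathbb R.$$

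Given classifiers $g,g'$, the three coordinates of $A\mapsto P\big((g-g')\mathbf 1[z_1\in A]\big)$ are atomless signed measures $\sigma_i$ on the circle $\mathbb R\cup\{\infty\}$. Let $\beta$ be the sum of the $|\sigma_i|$ and a Gaussian measure. Apply Lemma 4 to the normalizations of $\beta$ and the three measures $\beta+\sigma_i$. This gives a set $A$ with at most six endpoints such that $\sigma_i(A)=\lambda\sigma_i(\mathbb R)$ for each $i$.

The classifier that uses $g$ when $z_1\in A$, and $g'$ otherwise, has image $\lambda P(g)+(1-\lambda)P(g')$. Doing this twice shows that $P(\mathcal H^+)$ contains every convex combination of three points of $P(\mathcal H)$.

Let $Q$ be the convex hull of $P(\mathcal H)$, and write $(x,y)\in Q$ as a finite mixture. Maximize the last coordinate over the mixture weights while keeping $x$ fixed. This linear program has three equality constraints, so some optimal solution has at most three nonzero weights. It follows that $y-\|x\|_1\le\epsilon_{EO}(\mathcal H^+)$. By the minimax theorem,

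$$\min_{\|c\|_\infty\le1}\ \sup_{(x,y)\in Q}(y-c\cdot x)=\sup_{(x,y)\in Q}\big(y-\|x\|_1\big)\le\epsilon_{EO}(\mathcal H^+).$$

Let $c^\pm$ be a minimizer. Since $Q=-Q$, we have

$$|\nu^\pm(h)-c^\pm\cdot\boldsymbol\mu(h)|\le\epsilon_{EO}(\mathcal H^+)\qquad\text{for all }h\in\mathcal H.$$

Let $C$ have rows $(c^++c^-)/2$ and $(c^+-c^-)/2$. The identity $|a|+|b|=\max(|a+b|,|a-b|)$ shows that each column of $C$ has $\ell_1$ norm at most one. The same identity gives

$$\|\boldsymbol\nu(h)-C\boldsymbol\mu(h)\|_1=\max_\pm|\nu^\pm(h)-c^\pm\cdot\boldsymbol\mu(h)|\le\epsilon_{EO}(\mathcal H^+)$$

for every $h\in\mathcal H$. ∎
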